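# Sharp comparison of information matrices for local quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized thermal states carry many information geometries, and the choice among them affects both training and parameter estimation. We determine how much these geometries can differ for a local quantum Boltzmann machine with weights bounded by $\beta$. For bounded-degree interactions, the Kubo–Mori information matrix exceeds the Fisher–Bures one by a worst-case factor of $1+\Theta(\beta^2)$, for every $\beta>0$ and independently of the number of qubits. This factor is attained on the square lattice. For chains it is $1+\Theta(\beta^2/\ln(e+\beta))$. The same factors separate the ordinary covariance matrix from the Kubo–Mori matrix. We also characterize the monotone metrics that are equivalent to the Fisher–Bures metric at all temperatures. On chains all of them are, whereas in two dimensions the sandwiched Rényi information of any order above one can diverge for a single local field. As applications, we find the worst-case local convergence rate of Fisher–Bures natural gradient descent, and the largest advantage that the optimal measurement of a coupling has over measuring the corresponding Hamiltonian term.

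## I. Introduction

### A. Background

A quantum Boltzmann machine [1] is a family of states

$$
\rho(\theta)=\frac{e^{-G(\theta)}}{\operatorname{Tr}[e^{-G(\theta)}]},\qquad G(\theta)=\sum_{j=1}^J\theta_jG_j .
$$

Patel and Wilde [2] expressed its Kubo–Mori and Fisher–Bures information matrices through one channel $\Phi_\theta$, which applies the evolution generated by $G(\theta)$ for a random time. Write $\langle O\rangle=\operatorname{Tr}[\rho(\theta)O]$ and $\bar O=O-\langle O\rangle$. Placed next to the covariance matrix $\Gamma$, their formulas read

$$
\Gamma_{ij}=\tfrac12\langle\{\bar G_i,\bar G_j\}\rangle,\quad
I^{\rm KM}_{ij}=\tfrac12\langle\{\bar G_i,\Phi_\theta(\bar G_j)\}\rangle,\quad
I^{\rm FB}_{ij}=\tfrac12\langle\{\Phi_\theta(\bar G_i),\Phi_\theta(\bar G_j)\}\rangle .
$$

They proposed a natural gradient method for each information matrix, and showed that measuring $\Phi_\theta(G_j)$ is optimal for estimating $\theta_j$. All of these procedures spend Hamiltonian simulation on $\Phi_\theta$. This suggests a question: *how much can one application of $\Phi_\theta$ change the geometry?*

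The ordering $I^{\rm FB}\le I^{\rm KM}\le\Gamma$ always holds, but without locality it has no size-independent converse. For example, if $G=\beta\sum_{x=1}^nZ_x$ is perturbed by $X^{\otimes n}$, then both successive ratios grow linearly in $n$. Even for local terms, eigenvalues of these matrices can be exponentially small in $\beta$ or can grow with $n$. Estimating each matrix separately therefore does not answer the question.

### B. Main result

For bounded-degree Pauli interactions with $\|\theta\|_\infty\le\beta$, we prove that

$$
I^{\rm KM}\le(1+C\beta^2)\,I^{\rm FB},\qquad \Gamma\le(1+C\beta^2)\,I^{\rm KM},
$$

where $C$ depends only on the locality and the degree. No decay of correlations is assumed. The order $\beta^2$ is optimal at both high and low temperature, and it improves by exactly a logarithm on chains (Theorem 1). For every other monotone metric, we locate up to a constant factor the temperature at which equivalence with $I^{\rm FB}$ fails, if it ever does (Theorem 2).

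The classical tool for comparing $\Gamma$ with $I^{\rm KM}$ is the Falk–Bruch inequality [3]. García-Pintos et al. [4] compared $I^{\rm FB}_{jj}$ with $\Gamma_{jj}$ through a factor that depends on the spectral width of $G(\theta)$, which is extensive. For a fixed finite Hamiltonian, the ratio of the two informations grows at most linearly in $\beta$; see [5] for such asymptotics.

The closest result is that of Ji and Wang [6]. Extending [7–9], they proved $I^{\rm KM}\ge e^{-O(1+\beta)}\mathbb 1$ on lattices, along with a size-independent lower bound on $I^{\rm FB}$. Combined with [3], their theorem makes the three matrices equivalent on lattices up to a factor $e^{O(1+\beta)}$. We replace this exponential by the optimal polynomial and remove the lattice assumption. To our knowledge, the matching examples and the classification of metrics are also new.

### C. Applications

#### 1. Natural gradient descent

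In generative modeling, Fisher–Bures natural gradient descent has worst-case local contraction rate $1-\Theta(\beta^{-2})$ for large $\beta$, uniformly in the system size. The preconditioner $\Gamma$ has the same worst-case rate and can be estimated without Hamiltonian simulation.

#### 2. Estimation of Hamiltonian parameters

Measuring $\Phi_\theta(G_j)$ yields at most $1+C\beta^2$ times as much Fisher information as measuring $G_j$. An advantage of this order does occur.

### D. Paper organization

Section II fixes notation. Sections III and IV state the comparison theorems and explain the ideas behind them. Sections V and VI give the applications, and Section VII lists open questions. Detailed proofs are in the appendices.

## II. Review of monotone metrics and local families

### A. Monotone metrics

Let $\rho=\sum_a\lambda_a|a\rangle\langle a|$. Petz's monotone metrics [10] correspond to operator monotone functions $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. Their information matrices are

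$$
I^f_{ij}=\sum_{a,b}\frac{\langle a|\partial_i\rho|b\rangle\langle b|\partial_j\rho|a\rangle}{\lambda_af(\lambda_b/\lambda_a)} .
$$

The choice $f(x)=(1+x)/2$ gives the smallest one, $I^{\rm FB}$. The choice $f(x)=(x-1)/\ln x$ gives $I^{\rm KM}$. The largest one comes from $f(x)=2x/(1+x)$ and is the real part of the right logarithmic derivative (RLD) information.

### B. Spectral representation

For $\|\theta\|_\infty\le\beta$, write $G(\theta)=\beta H$, so that $H=\sum_jh_jG_j$ with $|h_j|\le1$. Let $H|a\rangle=E_a|a\rangle$ and $\mathrm{ad}_H=[H,\cdot\,]$. For Hermitian $O$, define the measure

$$
\mu_O=\sum_{a,b}\frac{\lambda_a+\lambda_b}{2}\,|\bar O_{ab}|^2\,\delta_{|E_a-E_b|}.
$$

Its total mass is $\operatorname{Var}(O)$. We write $\nu_O$ for the normalized measure. Replacing $\bar O$ by $O$ in the definition adds $\langle O\rangle^2\delta_0$.

We use two facts from [2]. First,

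$$
\partial_j\rho=-\tfrac12\{\Phi_\theta(\bar G_j),\rho\}. \tag{1}
$$

Second, $\Phi_\theta$ multiplies the $(a,b)$ entry of an operator by $\phi(\beta(E_a-E_b))$, where $\phi(\omega)=\tanh(\omega/2)/(\omega/2)\in(0,1]$.

For nonzero $v\in\mathbb R^J$, put $W=\sum_jv_jG_j$ and $M_q=\int\phi(\beta E)^q\,d\nu_W(E)$. Then

$$
v^{\mathsf T}\Gamma v=\operatorname{Var}(W),\quad v^{\mathsf T}I^{\rm KM}v=M_1\operatorname{Var}(W),\quad v^{\mathsf T}I^{\rm FB}v=M_2\operatorname{Var}(W), \tag{2}
$$

and more generally

$$
v^{\mathsf T}I^fv=\int\phi(\beta E)^2\,\frac{1+e^{-\beta E}}{2f(e^{-\beta E})}\,d\mu_W(E). \tag{3}
$$

### C. Local families

Throughout, $G_1,\dots,G_J$ are distinct non-identity Pauli strings on finitely many qubits. We consider two classes of families, each with an associated scale $s(\beta)$.

- **Bounded degree.** Each string acts on at most $k$ qubits, and each qubit is acted on by at most $d$ strings. Here $s(\beta)=\beta^2$.
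- **Chains.** The qubits lie on a line, and each string is supported within $r+1$ consecutive sites. Here $s(\beta)=\beta^2/\ln(e+\beta)$.

Chains have bounded degree, with $k$ and $d$ determined by $r$. We fix $k\ge4$, $d\ge21$ and $r\ge2$, so that our examples belong to these classes. The upper bounds then also cover smaller values. Positive constants $c,C$ depend only on the class and may change from line to line.

## III. Comparison of the Fisher–Bures and Kubo–Mori information matrices

**Theorem 1.** *For each of the two classes, there are $c,C>0$ such that the following hold for all $\beta>0$.*

*(a) For every family in the class and every $\theta$ with $\|\theta\|_\infty\le\beta$,*

$$
I^{\rm FB}\le I^{\rm KM}\le(1+Cs(\beta))\,I^{\rm FB},\qquad I^{\rm KM}\le\Gamma\le(1+Cs(\beta))\,I^{\rm KM}.
$$

*(b) There are a family in the class, a nonzero $\theta$ with $\|\theta\|_\infty\le\beta$, and an index $j$ such that*

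$$
I^{\rm KM}_{jj}\ge(1+cs(\beta))\,I^{\rm FB}_{jj},\qquad \Gamma_{jj}\ge(1+cs(\beta))\,I^{\rm KM}_{jj}.
$$

*In the bounded-degree case, this family can be placed on the square lattice, with each string acting on one site and some of its nearest neighbors.*

The static susceptibility of $W$ is $\chi_W=\beta\,v^{\mathsf T}I^{\rm KM}v$. Part (a) thus gives a two-sided quantum version of the classical identity $\operatorname{Var}(W)=\chi_W/\beta$:

$$
\beta^{-1}\chi_W\le\operatorname{Var}(W)\le(\beta^{-1}+C\beta)\,\chi_W .
$$

### A. Upper bounds

By (2), we need to show that $\nu_W$ cannot concentrate at energies much larger than $1+\beta$. This follows from two estimates.

**Lemma 1.** *Let $\gamma(m)=m$ for bounded-degree families and $\gamma(m)=m/\ln m$ for chains. For every integer $m\ge3$,*

$$
\int_{[1,\infty)}E^m\,d\mu_W\le(C\gamma(m))^m\|v\|_2^2 .
$$

**Lemma 2.** *For every bounded-degree family, $\operatorname{Var}(W)\ge e^{-C(1+\beta)}\|v\|_2^2$.*

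Lemma 1 is a version of known commutator-counting bounds [11–14]. On lattices, Lemma 2 follows from [6, Theorem 1.1]. Appendix B gives a proof that needs only bounded degree.

Lemma 2 is necessarily exponential in $\beta$, as a single qubit shows. The Falk–Bruch argument uses a moment of fixed order and so inherits this exponential. We instead use a moment of order $m\approx\beta$, whose $m$th root turns the exponential into a constant.

### B. Lower bounds

To saturate the upper bound, we need a local observable whose fluctuations almost all transfer a large energy. Let $T$ be a rooted tree with $n$ vertices, root $o$, and at most two children per vertex. Place a qubit at each vertex, and let $N_x=|1\rangle\langle1|_x$. Define

$$
H_T=\sum_{x\in T}N_x-\frac12\sum_{x\in T}X_x\Pi_x,\qquad
\Pi_x=(1-N_{\mathrm{parent}(x)})\prod_{y\text{ child of }x}N_y ,
$$

omitting the parent factor at the root. A vertex can thus flip only when its children are occupied and its parent is empty. Starting from the empty tree, the root is occupied only when every vertex is.

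Let $T_x$ be the subtree consisting of $x$ and its descendants, and put

$$
w=n+\sum_{x\in T}\ln|T_x| .
$$

**Lemma 3.** *Let $\rho\propto e^{-\beta H_T}$, and let $n$ exceed a sufficiently large absolute constant.*

*(a) For every $\beta>0$, the measure $\mu_{Z_o}$ is supported in $[0,2n]$, and $\mu_{Z_o}([n/2,2n])\ge e^{-8w}$.*

*(b) If $\beta\ge30w$, then $\nu_{Z_o}([0,n/4])\le Cn^{-6}$ and $\langle Z_o\rangle\ge1/2$.*

When $30w\le\beta\le n^2$, both ratios in Theorem 1 are therefore of order $\beta n$. A path has $w=\Theta(n\ln n)$, which allows $n=\Theta(\beta/\ln\beta)$. An H-tree in the plane has $w=\Theta(n)$, which allows $n=\Theta(\beta)$.

The idea of counting the growth orders of a hierarchical lattice tree is due to Bouch [12], who used it to produce complex-time singularities. It has also been applied to disprove the weak Gibbs property [15, 16]. Lemma 3(b) requires the additional feature that the high-energy weight dominates all other fluctuations, including thermal ones. The constraint $\Pi_x$ is designed for this.

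## IV. Classification of monotone metrics

For a Petz function $f$, define

$$
\sigma(f)=\limsup_{x\downarrow0}\frac{\ln f(x)}{\ln x}\in[0,1].
$$

Let $\kappa_f(\beta)\in[1,\infty]$ be the least constant such that $I^f\le\kappa_f(\beta)I^{\rm FB}$ for all families in the class and all $\|\theta\|_\infty\le\beta$.

**Theorem 2.**

*(a) For chains, $\kappa_f(\beta)<\infty$ for all $f$ and $\beta$.*

*(b) For bounded-degree families, there are $c,C>0$, independent of $f$, such that $\kappa_f(\beta)<\infty$ if $\beta\sigma(f)<c$, and $\kappa_f(\beta)=\infty$ if $\beta\sigma(f)>C$. In the latter case, $I^f_{jj}\to\infty$ along a sequence of square-lattice families in which $G_j$ acts on one qubit.*

*In particular, in any lattice dimension at least two, $I^f$ is uniformly equivalent to $I^{\rm FB}$ at every temperature if and only if $\sigma(f)=0$.*

The Kubo–Mori metric has $\sigma=0$, and the RLD metric has $\sigma=1$. The sandwiched Rényi divergence of order $\alpha\ge1/2$ induces the monotone metric [17] with

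$$
f_\alpha(x)=(\alpha-1)\frac{1-x^{1/\alpha}}{x^{(1-\alpha)/\alpha}-1},\qquad \sigma(f_\alpha)=\max\{0,1-1/\alpha\}.
$$

Hence the Kubo–Mori metric, obtained at $\alpha=1$, is the last member of this family that stays equivalent to the Fisher–Bures metric at all temperatures. For $\alpha>1$, equivalence fails at $\beta=\Theta(\alpha/(\alpha-1))$.

## V. Natural gradient for quantum Boltzmann machine learning

For a target state $\tau$, consider the loss $\mathcal L(\theta)=D(\tau\|\rho(\theta))$. It differs from $\ln\operatorname{Tr}[e^{-G(\theta)}]$ by an affine function, so its Hessian is $I^{\rm KM}$. Kubo–Mori natural gradient descent is therefore Newton's method. Theorem 1 determines the cost of using another preconditioner $P$ in the update

$$
\theta\mapsto\theta-\eta P(\theta)^{-1}\nabla\mathcal L(\theta).
$$

The *local rate* is the spectral radius of the Jacobian of this map at the minimizer $\theta_*$.

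**Corollary 1.** *Fix either class, and let $P=I^{\rm FB}$ or $P=\Gamma$. Whenever $\mathcal L$ has a minimizer with $\|\theta_*\|_\infty\le\beta$, a step size depending only on $\beta$ and the class gives local rate at most $1-1/(1+Cs(\beta))$. For some such family and target, every constant step size gives local rate at least $1-2/(2+cs(\beta))$.*

*Proof.* The Jacobian is $\mathbb 1-\eta P^{-1}I^{\rm KM}$. Put $\kappa=1+Cs(\beta)$. The spectrum of $P^{-1}I^{\rm KM}$ lies in $[1,\kappa]$ for $P=I^{\rm FB}$ and in $[1/\kappa,1]$ for $P=\Gamma$. Take $\eta=1/\kappa$ and $\eta=1$, respectively.

For the converse, take $\tau=\rho(\theta_*)$ with $\theta_*$ from Theorem 1(b). The quotient $v^{\mathsf T}I^{\rm KM}v/v^{\mathsf T}Pv$ equals one at $v=\theta_*$, because $W$ then commutes with $H$. In the $j$th coordinate direction, it differs from one by a factor of at least $1+cs(\beta)$. The extreme eigenvalues of $P^{-1}I^{\rm KM}$ thus have ratio $K\ge1+cs(\beta)$, and every step size gives rate at least $(K-1)/(K+1)$. ∎

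For plain gradient descent, the analogous ratio is $\cosh^2\beta$ already for $G_1=Z_1$, $G_2=Z_2$ and $\theta_*=(\beta,0)$. The preconditioner $\Gamma$ removes this exponential using only Pauli measurements, since $\frac12\{G_i,G_j\}$ is either zero or a signed Pauli string of weight at most $2k$.

The corollary concerns exact updates near $\theta_*$. It does not bound the size of the basin of attraction or the sampling cost.

## VI. Estimation of Hamiltonian parameters from thermal states

Suppose that only $\theta_j$ is unknown. Measuring $\Phi_\theta(G_j)$ attains Fisher information $I^{\rm FB}_{jj}$ [2], but this measurement depends on $\theta$. Measuring $G_j$ itself gives a binary outcome with Fisher information

$$
F_j=\frac{(\partial_j\langle G_j\rangle)^2}{1-\langle G_j\rangle^2}=\frac{(I^{\rm KM}_{jj})^2}{\Gamma_{jj}} .
$$

**Theorem 3.** *In either class, $I^{\rm FB}_{jj}\le(1+Cs(\beta))F_j$ whenever $\|\theta\|_\infty\le\beta$. For every $\beta\ge1$, there is an instance in the class with $I^{\rm FB}_{jj}\ge cs(\beta)F_j$. In the bounded-degree case, it can be placed on the square lattice.*

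At fixed temperature, the optimal measurement therefore saves at most a constant factor in the asymptotic number of samples, even at a thermal phase transition.

## VII. Conclusion and future directions

For local quantum Boltzmann machines, each application of $\Phi_\theta$ changes the information geometry by at most a factor $1+O(\beta^2)$, with a logarithmic improvement on chains. Both orders are attained.

Our extremal examples are inhomogeneous and use strings of weight up to four. It remains open whether translation invariance, or restriction to transverse-field Ising interactions, lowers the exponent. It would also be interesting to know whether one single-copy measurement can approach the entire matrix $I^{\rm FB}$ within a factor polynomial in $\beta$.

## References

1. M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, and R. Melko, Phys. Rev. X **8**, 021050 (2018).
2. D. Patel and M. M. Wilde, *Natural gradient and parameter estimation for quantum Boltzmann machines*, arXiv:2410.24058.
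3. H. Falk and L. W. Bruch, Phys. Rev. **180**, 442 (1969).
4. L. P. García-Pintos et al., Phys. Rev. Lett. **133**, 040802 (2024).
5. T. Farajollahpour, *Frozen modes and instance-dependent lower bounds for Hamiltonian learning from Gibbs states*, arXiv:2612.02620.
6. Z. Ji and W. Wang, *Volume-independent strong convexity of quantum log-partition functions*, arXiv:2612.44463.
7. A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, Nat. Phys. **17**, 931 (2021).
8. J. Haah, R. Kothari, and E. Tang, Proc. FOCS 2022, p. 135.
9. Kim and García-Pintos, *Optimal learning of quantum spin chains at any temperature*, arXiv:2612.29316.
10. D. Petz, Linear Algebra Appl. **244**, 81 (1996).
11. H. Araki, Commun. Math. Phys. **14**, 120 (1969).
12. G. Bouch, *Complex-time singularity and locality estimates for quantum lattice systems*, arXiv:1011.1875.
13. D. A. Abanin, W. De Roeck, and F. Huveneers, Phys. Rev. Lett. **115**, 256803 (2015).
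14. D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi, and E. Altman, Phys. Rev. X **9**, 041017 (2019).
15. L. Pettinari, *A finite-range, translation-invariant counterexample to weak Gibbsianity*, arXiv:2610.41871.
16. M. Wesle, *A counterexample to the weak Gibbs and regularity conjectures*, arXiv:2611.06617.
17. K. Takahashi and A. Fujiwara, J. Phys. A **50**, 165301 (2017).
18. C.-F. Chen, A. Anshu, and Q. T. Nguyen, *Learning quantum Gibbs states locally and efficiently*, arXiv:2504.02706.
19. D. E. Knuth, *The Art of Computer Programming*, Vol. 3, Sec. 5.1.4.

## Appendix A: Proof of Lemma 1

Since $E\ge1$, an even moment is bounded by the next odd one. After enlarging $C$, it suffices to treat odd $m$.

Let $S_{ij}=\langle[G_i,\mathrm{ad}_H^mG_j]\rangle$. For odd $m$ this matrix is real, and it is symmetric because $[\rho,H]=0$. In the energy basis,

$$
v^{\mathsf T}Sv=\sum_{a,b}(\lambda_a-\lambda_b)(E_b-E_a)^m|W_{ab}|^2=2\int E^m\tanh(\beta E/2)\,d\mu_W . \tag{A1}
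$$

Every non-identity Pauli string $P$ satisfies $|\langle P\rangle|\le\min\{1,2d\beta\}$. To see this, conjugate $\rho$ by a single-qubit Pauli operator that anticommutes with $P$. This reverses the sign of $\langle P\rangle$ and of at most $d$ entries of $\theta$. By (1), $\|\partial_j\rho\|_1\le2$ for all parameter values, so $2|\langle P\rangle|\le4d\beta$.

Fix $j_0$, and count the sequences $(j_1,\dots,j_{m+1})$ in which the support of each $G_{j_t}$ meets the support of one of $G_{j_0},\dots,G_{j_{t-1}}$. Let $\mathcal N$ be the maximum of this count over $j_0$. Only such sequences contribute to column $j_0$ of $S$. Each nonzero nested commutator is $2^{m+1}$ times a non-identity Pauli string, up to a phase. The norm of a symmetric matrix is at most its largest absolute column sum, so

$$
\|S\|\le2^{m+1}\mathcal N\min\{1,2d\beta\}.
$$

For $E\ge1$ we have $\tanh(\beta E/2)\ge c\min\{1,\beta\}$. By (A1), it remains to show that $\mathcal N\le(C\gamma(m))^m$.

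For bounded degree, step $t$ has at most $kdt$ choices. Hence $\mathcal N\le(kd)^{m+1}(m+1)!\le(Cm)^m$.

For chains, follow the smallest interval containing the supports chosen so far. A step that enlarges it has at most $2rd$ choices and adds at most $r$ sites. If there are $u-1$ such steps in total, each other step has at most $d(r+1)u$ choices. Summing over the positions of the enlarging steps gives

$$
\mathcal N\le C^m\max_{1\le u\le m+2}u^{m+2-u}\le C^m(m+2)^2\max_{u\ge1}u^{m-u}.
$$

If $u\le\sqrt m$, then $u^{m-u}\le m^{m/2}\le(m/\ln m)^m$. If $u\ge\sqrt m$, then $u^{m-u}\le u^me^{-u(\ln m)/2}\le(2m/(e\ln m))^m$. ∎

## Appendix B: Proof of Lemma 2

As in [6], we construct local commutator tests and bound their Gram matrix by its column sums. We use time filtering to control imaginary-time evolution, as in [18]. Our tests vanish exactly on operators supported outside a bounded set, which lets the argument tolerate exponential volume growth.

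Put $\bar\beta=1+\beta$ and $O(t)=e^{iHt}Oe^{-iHt}$.

**Step 1: a norm for locality.** Let $\partial_x(O)=\max_P\|[P,O]\|$, where $P$ ranges over the three Pauli operators on qubit $x$. Define

$$
\|O\|_*=\|O\|+\sum_x\partial_x(O).
$$

This norm is submultiplicative and invariant under adjoints. For a Pauli string $Q$, we have $\|[Q,O]\|\le\sum_{x\in\operatorname{supp}Q}\partial_x(O)$.

For $P$ on qubit $x$, the commutator $[H,P]$ is the sum of $2h_jG_jP$ over the $G_j$ that anticommute with $P$. Differentiating $[P(-t),O]$ therefore gives, for $t\ge0$,

$$
\partial_x(O(t))\le\partial_x(O)+2\sum_{j:\,x\in\operatorname{supp}G_j}\ \sum_{y\in\operatorname{supp}G_j}\int_0^t\partial_y(O(t'))\,dt' .
$$

Negative times are treated in the same way. Summing over $x$ and applying Grönwall's inequality gives the Lieb–Robinson-type bound

$$
\|O(t)\|_*\le e^{\Lambda|t|}\|O\|_*,\qquad\Lambda=2kd. \tag{B1}
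$$

Suppose that $g$ is analytic on the strip $|\operatorname{Im}z|\le\Lambda+1$ and satisfies $|g(z)|\le M/(1+(\operatorname{Re}z)^2)$ there. Shifting the contour shows that $g(\omega)=\int\check g(t)e^{i\omega t}dt$ with $|\check g(t)|\le\frac M2e^{-(\Lambda+1)|t|}$. Hence

$$
\|g(\mathrm{ad}_H)O\|_*=\Big\|\int\check g(t)O(t)\,dt\Big\|_*\le M\|O\|_* . \tag{B2}
$$

**Step 2: tests for the coefficients.** Let $V_i$ be the union of the supports of all strings that overlap $G_i$, so that $|V_i|\le k^2d$. Let $R$ be a uniformly random Pauli string on $V_i$, with the identity allowed.

Averaging conjugation by $R$ annihilates every Pauli string that acts nontrivially on $V_i$. This includes $G_i$, and $G_iG_j$ for $j\ne i$. Thus

$$
\mathbb E_R\,[RG_i,G_j]\,R=\delta_{ij}\mathbb 1. \tag{B3}
$$

Define

$$
\tilde R=\int\xi(t)R(t)\,dt,\qquad \xi(t)=K_\Omega(t)\,e^{-t^2/(4\bar\beta)},\qquad K_\Omega(t)=\frac{1-\cos\Omega t}{\pi\Omega t^2}.
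$$

The Fejér kernel $K_\Omega$ is a probability density, so $\|\tilde R\|\le1$. Since $\|[H,R]\|\le C$,

$$
\|\tilde R-R\|\le\int K_\Omega(t)\min\{2,C|t|\}\,dt .
$$

The right side tends to zero as $\Omega\to\infty$. Fix $\Omega$, depending only on $k$ and $d$, so that it is at most $1/(4k^2d^2)$. Our tests are

$$
\ell_i(O)=\mathbb E_R\,\langle[RG_i,O]\,\tilde R\rangle .
$$

By (B3), the matrix with entries $\ell_i(G_j)-\delta_{ij}$ is bounded entrywise by $1/(2k^2d^2)$. Its $(i,j)$ entry vanishes unless some string overlaps both $G_i$ and $G_j$. Each row and column therefore has at most $k^2d^2$ nonzero entries, and the matrix has norm at most $1/2$. Also, each qubit belongs to at most $kd^2$ of the sets $V_i$. These facts give

$$
\Big|\sum_iv_i\ell_i(W)\Big|\ge\tfrac12\|v\|_2^2,\qquad \sum_i|\ell_i(O)|\le C\|O\|_*,\qquad \ell_i(\mathbb 1)=0. \tag{B4}
$$

By cyclicity of the trace, $\ell_i(O)=\operatorname{Tr}[\Delta_iO]$, where

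$$
\Delta_i=\rho A_i+B_i\rho,\qquad A_i=\mathbb E_R\,(\rho^{-1}\tilde R\rho)RG_i,\qquad B_i=-\mathbb E_R\,RG_i\tilde R .
$$

The kernel $K_\Omega$ is entire and satisfies $|K_\Omega(z)|\le\Omega e^{\Omega|\operatorname{Im}z|}$. A contour shift gives

$$
\rho^{-1}\tilde R\rho=\int\xi(t+i\beta)R(t)\,dt,\qquad |\xi(t+i\beta)|\le e^{C\bar\beta}e^{-t^2/(4\bar\beta)} .
$$

Using (B1), $\|R\|_*\le C$, and $\int e^{\Lambda|t|-t^2/(4\bar\beta)}dt\le e^{C\bar\beta}$, we obtain

$$
\|A_i\|_*,\ \|B_i\|_*\le e^{C\bar\beta}. \tag{B5}
$$

**Step 3: the Gram matrix.** Define

$$
g_0(z)=\sqrt{\frac{\bar\beta}{\pi}}\int\frac{e^{-\bar\beta(z-u)^2}}{1+e^{\beta u}}\,du,\qquad g(z)=\frac{g_0(z)}{z^2+(\Lambda+2)^2}.
$$

For real $x$ and $y$,

$$
\frac{1}{2(1+e^{\beta x})}\le g_0(x)\le\min\{1,e^{\beta/4-\beta x}\},\qquad |g_0(x+iy)|\le e^{\bar\beta y^2}g_0(x).
$$

The lower bound comes from restricting the integral to $u\le x$. The upper bounds show that (B2) applies to both $g(z)$ and $e^{\beta z}g(z)$ with $M=e^{C\bar\beta}$.

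Set $m_{ab}=g(E_a-E_b)/\lambda_a>0$. Since $\lambda_b=\lambda_ae^{\beta(E_a-E_b)}$, the lower bound on $g_0$ gives

$$
m_{ab}^{-1}\le C(\lambda_a+\lambda_b)\big(1+(E_a-E_b)^2\big). \tag{B6}
$$

The operator $L_j$ with entries $m_{ab}(\Delta_j)_{ab}$ equals

$$
L_j=g(\mathrm{ad}_H)A_j+e^{\beta\,\mathrm{ad}_H}g(\mathrm{ad}_H)B_j .
$$

By (B2) and (B5), $\|L_j\|_*\le e^{C\bar\beta}$. Now consider the Hermitian matrix

$$
\mathcal G_{ij}=\sum_{a,b}m_{ab}(\Delta_i)_{ab}(\Delta_j)_{ab}^*=\ell_i(L_j^\dagger).
$$

By (B4), its absolute column sums are at most $e^{C\bar\beta}$, and hence so is its norm.

**Step 4: conclusion.** Normalize $\|v\|_2=1$. By (B4), Cauchy–Schwarz, and (B6),

$$
\frac14\le\Big|\operatorname{Tr}\Big[\sum_iv_i\Delta_i\bar W\Big]\Big|^2
\le(v^{\mathsf T}\mathcal Gv)\sum_{a,b}\frac{|\bar W_{ab}|^2}{m_{ab}}
\le e^{C\bar\beta}\int(1+E^2)\,d\mu_W .
$$

Hölder's inequality and Lemma 1 with $m=3$ bound the last integral by $2\operatorname{Var}(W)+C\operatorname{Var}(W)^{1/3}$. Thus $\operatorname{Var}(W)\ge e^{-C\bar\beta}$. ∎

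## Appendix C: Proof of Theorem 1(a)

Write $\mathbb E$ for expectation under $\nu_W$. Lemmas 1 and 2 give

$$
\mathbb E[E^m]\le1+e^{C(1+\beta)}(C\gamma(m))^m\qquad(m\ge3). \tag{C1}
$$

Take $m=\lceil3+\beta\rceil$. Then

$$
\mathbb E[E]\le\mathbb E[E^2]^{1/2}\le\mathbb E[E^m]^{1/m}\le C\gamma(m).
$$

Jensen's inequality and the bound $x\coth x\le1+\min\{x,x^2/3\}$ now give

$$
\frac1{M_1}\le\mathbb E\Big[\frac1{\phi(\beta E)}\Big]\le1+C\min\{\beta\gamma(m),\beta^2\gamma(m)^2\}\le1+Cs(\beta). \tag{C2}
$$

The last step uses the first term of the minimum for $\beta\ge1$ and the second for $\beta\le1$. Finally, $M_1^2\le M_2\le M_1\le1$, so $1\le M_1/M_2\le1/M_1$. The theorem follows from (2). ∎

## Appendix D: Proof of Lemma 3

Label computational basis vectors by their sets $S\subseteq T$ of occupied vertices. The off-diagonal entries of $H_T$ are nonpositive. Its spectrum lies in $[-n/2,3n/2]$, which proves the claim about the support of $\mu_{Z_o}$.

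Call an edge a *defect* if its parent end is occupied and its child end is empty. When $x$ can flip, no edge at $x$ is a defect, either before or after the flip. Every term of $H_T$ therefore preserves the set of defects, and this set labels invariant sectors.

Let $\mathcal H_0$ be the defect-free sector, and let $E_0\in[-n/2,0]$ be its lowest energy. On $\mathcal H_0$ we have $N_o=|T\rangle\langle T|$.

**Step 1: every other sector has energy at least $E_0+1/2$.** Fix a nonempty set of defects. Let $F$ be the set of their child ends, let $A$ consist of $F$ and all its ancestors, and let $B=T\setminus A$. The set $B$ is closed under taking descendants. Split $H_T=H_A+H_B$ according to whether the summation index $x$ lies in $A$ or $B$. All inequalities in this step are restricted to the sector.

For $x\in F$, the parent of $x$ is occupied, so $X_x\Pi_x=0$. Each $x\in A\setminus F$ has a child $y(x)\in A$, and $X_x\Pi_x\le\Pi_x\le N_{y(x)}$. The map $x\mapsto y(x)$ is injective, and $A$ contains an occupied vertex. Hence

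$$
H_A\ge\frac12\sum_{x\in A}N_x\ge\frac12 .
$$

The operator $H_B$ preserves $S\cap A$. With $S\cap A$ fixed, the map $S\mapsto S\cap B$ is an injection into the defect-free configurations. The diagonal entry of $H_B$ at $S$ equals that of $H_T$ at $S\cap B$. Every flip in $B$ allowed at $S$ is also allowed at $S\cap B$.

For a vector $\psi$ in such a block, define $\psi'\in\mathcal H_0$ by $\psi'(S\cap B)=|\psi(S)|$, with all other entries zero. Then

$$
\langle\psi|H_B|\psi\rangle\ge\langle\psi'|H_T|\psi'\rangle\ge E_0\|\psi\|^2 .
$$

This proves Step 1. In particular, $E_0$ is the global ground energy.

Choose an eigenbasis that respects the sectors and contains an entrywise nonnegative ground vector $\psi_0\in\mathcal H_0$. Its thermal weight satisfies $\lambda_0\ge2^{-n}$. Put $q_a=|\langle a|T\rangle|^2$.

**Step 2: $\lambda_0q_0\ge e^{-8w}$.** The eigenvalue equation is

$$
(|S|-E_0)\psi_0(S)=\frac12\sum_{S'\sim S}\psi_0(S'),
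$$

where $\sim$ denotes an allowed flip. Hence $\psi_0(S)\ge(3n)^{-1}\sum_{S'\sim S}\psi_0(S')$.

Some defect-free $S_*$ has $\psi_0(S_*)\ge2^{-n/2}$. Its complement $T'$ is empty or is a subtree containing the root. Let $m=|T'|$. Every ordering of $T'$ that puts children before parents gives a sequence of allowed flips from $S_*$ to $T$. By the hook formula for trees [19], the number of such orderings is

$$
\frac{m!}{\prod_{x\in T'}|T'_x|}\ge\frac{m!}{\prod_{x\in T}|T_x|}.
$$

Iterate the inequality for $\psi_0$ a total of $m$ times, and use $m!/(3n)^m\ge e^{-3n}$. This gives $\psi_0(T)\ge2^{-n/2}e^{-3n}\prod_x|T_x|^{-1}$. Therefore

$$
\lambda_0q_0\ge4^{-n}e^{-6n}\prod_x|T_x|^{-2}\ge e^{-8w}.
$$

**Step 3: $|T\rangle$ has energy close to $n$.** A defect-free configuration with $t$ empty vertices has diagonal entry $-t$ in $H_T-n$. It admits at most $3t+1$ flips, because a flippable vertex is empty, is a child of an empty vertex, or is the root. Each flip changes $t$ by one. It follows that $\|(H_T-n)^3|T\rangle\|\le C$, uniformly in the tree. Markov's inequality gives

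$$
\sum_{b:\,|E_b-n|>n/2}q_b\le Cn^{-6}. \tag{D1}
$$

**Step 4: the spectral measure.** Since $Z_o=1-2N_o$, we have $\mu_{Z_o}=4\mu_{N_o}$. Keeping only the pairs $(0,b)$ and $(b,0)$ with $|E_b-n|\le n/2$ gives

$$
\mu_{Z_o}([n/2,2n])\ge4\lambda_0q_0(1-Cn^{-6})\ge e^{-8w}.
$$

This proves (a).

For (b), let $p=\langle N_o\rangle\ge\lambda_0q_0\ge e^{-8w}$. We have

$$
\mu_{N_o}([0,n/4])+p^2=\sum_{|E_a-E_b|\le n/4}\lambda_a\,|\langle a|N_o|b\rangle|^2 .
$$

Since $\beta\ge30w$, the terms with $E_a\ge E_0+1/2$ contribute at most

$$
2^ne^{-\beta/2}\le e^{-14w}\le pn^{-6}.
$$

In every other nonzero term, Step 1 shows that $|a\rangle$ and $|b\rangle$ lie in $\mathcal H_0$. Then $|\langle a|N_o|b\rangle|^2=q_aq_b$, and $E_b<n/4+1/2\le n/2$. Using $\sum_a\lambda_aq_a\le p$ and (D1), these terms contribute at most $Cpn^{-6}$. Thus

$$
\mu_{N_o}([0,n/4])+p^2\le Cpn^{-6}.
$$

For large $n$ this forces $p\le1/4$, so $\langle Z_o\rangle\ge1/2$. Dividing by $\operatorname{Var}(N_o)=p(1-p)$ proves (b). ∎

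## Appendix E: Proof of Theorem 1(b)

**The families.** Up to an additive constant, $H_T$ is a combination of the strings $Z_x$ and the at most eight strings in each $X_x\Pi_x$. These strings are distinct, have weight at most four, and have coefficients of magnitude at most $1/2$. Each qubit appears in at most $1+8+3\cdot4=21$ of them. We take them as the generators, choose $\theta$ so that $\rho(\theta)\propto e^{-\beta H_T}$, and let $G_j=Z_o$.

For chains, let $T$ be a path rooted at one end. The strings then have range $r=2$, and $w=n+\ln n!$.

For the square lattice, we define trees $T^{(\ell)}$ recursively. The tree $T^{(\ell)}$ lies in a square with $2^{\ell+1}-1$ sites per side, and its root is the midpoint of one side. The tree $T^{(0)}$ is a single vertex. To construct $T^{(\ell+1)}$:

1. Place four copies of $T^{(\ell)}$ in the corner squares, rotated so that their roots are adjacent to the middle row.
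2. Attach these roots to the two adjacent sites of the middle row, and join those two sites along the row.
3. Join the center along the middle column to the top side. The top site is the new root.

All edges join nearest neighbors, and every vertex has at most two children. The construction adds $2^{\ell+2}$ vertices, so

$$
n_{\ell+1}=4n_\ell+2^{\ell+2},\qquad w_{\ell+1}\le4w_\ell+2^{\ell+2}(1+\ln n_{\ell+1}).
$$

The first recursion gives $n_\ell=3\cdot4^\ell-2^{\ell+1}$. Dividing the second by $4^{\ell+1}$ shows that $w_\ell/4^\ell$ is bounded. Hence

$$
w_\ell\le Cn_\ell,\qquad n_{\ell+1}\le8n_\ell . \tag{E1}
$$

**Large $\beta$.** Choose the largest tree of the relevant type with $30w\le\beta$. Then $n=\Theta(\beta/\ln\beta)$ for paths, and $n=\Theta(\beta)$ for the planar trees by (E1). In both cases, $\beta n=\Theta(s(\beta))$, and $n\le\beta\le n^2$ for large $\beta$.

Take $W=Z_o$. We use Lemma 3, together with $n^{-6}\le(\beta n)^{-2}$ and the fact that $\phi$ is decreasing on $[0,\infty)$ with $\phi(\omega)\le2/\omega$. This gives

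$$
\frac{c}{\beta n}\le\phi(2\beta n)\le M_1\le\frac{C}{\beta n},\qquad M_2\le\frac{C}{(\beta n)^2}. \tag{E2}
$$

Both $M_1/M_2$ and $1/M_1$ are therefore at least $c\beta n$. By (2), the claim holds for all $\beta$ above some constant $\beta_0$.

**Bounded $\beta$.** Take one qubit with $G_1=Z$, $G_2=X$ and $\theta=(\beta,0)$. Then $\nu_X=\delta_2$, and both ratios equal $\beta\coth\beta$. This is at least $1+c\beta^2$ for $0<\beta\le\beta_0$. ∎

## Appendix F: Proof of Theorem 2

**Finiteness.** Fix $\beta$ and sum the exponential series using (C1). For bounded degree, $\mathbb E[e^{tE}]$ is bounded uniformly over the family, $\theta$ and $v$ whenever $0<t<c$, where $c$ does not depend on $\beta$. For chains, this holds for every $t>0$, because $\gamma(m)/m\to0$.

For each $\varepsilon>0$, there is a constant $A_{f,\varepsilon}$ such that $1/f(e^{-\omega})\le A_{f,\varepsilon}e^{(\sigma(f)+\varepsilon)\omega}$ for all $\omega\ge0$. By (2), (3), (C2), and $M_2\ge M_1^2$,

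$$
\frac{v^{\mathsf T}I^fv}{v^{\mathsf T}I^{\rm FB}v}\le A_{f,\varepsilon}\,(1+Cs(\beta))^2\,\mathbb E\big[e^{(\sigma(f)+\varepsilon)\beta E}\big].
$$

Taking $\varepsilon$ small proves both finiteness claims.

**Divergence.** Let $\sigma=\sigma(f)>0$ and fix $\beta$. There is a sequence $\omega_i\to\infty$ with $f(e^{-\omega_i})\le e^{-\sigma\omega_i/2}$. For large $i$, take the smallest planar tree from Appendix E with $\beta n/2\ge\omega_i$. By (E1), $\omega_i\ge\beta n/16$.

Since $f$ is nondecreasing, $f(e^{-\beta E})\le e^{-\sigma\beta n/32}$ for all $E\ge n/2$. For $G_j=Z_o$, equation (3) and Lemma 3(a) give

$$
I^f_{jj}\ge\tfrac12\,\phi(2\beta n)^2\exp\Big(\frac{\sigma\beta n}{32}-8w\Big).
$$

Because $w\le Cn$, the right side tends to infinity once $\sigma\beta$ exceeds an absolute constant. Meanwhile $I^{\rm FB}_{jj}\le\Gamma_{jj}\le1$. ∎

## Appendix G: Proof of Theorem 3

Take $W=G_j$. By (2) and (C2),

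$$
\frac{I^{\rm FB}_{jj}}{F_j}=\frac{M_2}{M_1^2}\le\frac1{M_1}\le1+Cs(\beta).
$$

This ratio is always at least one, so the lower bound needs proof only for large $\beta$.

Start from the family used in (E2), and add one qubit $o'$ next to the root. Add the generator $Z_{o'}$ with weight $y\in[0,\beta]$, and the generator $G_j=Z_oZ_{o'}$ with weight zero. The family remains in its class.

The thermal state is a product across the tree and $o'$, and $Z_{o'}$ is conserved. The uncentered spectral measures of $G_j$ and $Z_o$ therefore coincide. Since $\langle G_j\rangle^2=\langle Z_o\rangle^2\tanh^2y$,

$$
\mu_{G_j}=\mu_{Z_o}+\langle Z_o\rangle^2\operatorname{sech}^2(y)\,\delta_0 .
$$

By Lemma 3(b), the added mass takes every value in $[4e^{-2\beta},1/4]$ as $y$ ranges over $[0,\beta]$.

Put $\epsilon=1/(\beta n)$. By Lemma 3(a), $e^{-\beta/3}\le e^{-8w}\le\operatorname{Var}(Z_o)\le1$. For large $\beta$, we can therefore choose $y$ so that the added mass equals $\epsilon\operatorname{Var}(Z_o)$. Then

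$$
\nu_{G_j}=\frac{\nu_{Z_o}+\epsilon\,\delta_0}{1+\epsilon}.
$$

For this measure, the atom at zero gives $M_2\ge\epsilon/2$, while (E2) gives $M_1\le C\epsilon$. Hence $I^{\rm FB}_{jj}/F_j\ge c/\epsilon\ge cs(\beta)$. ∎
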